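\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tsp}{\tau_{\rm sp}}
\newcommand{\ttg}{\tau_{\rm tg}}
\newcommand{\thom}{\tau_{\rm hom}}

\begin{document}
\title{\LARGE\bf The Price of Following Shortest Paths for the Damped Double Integrator in 2D Obstacle Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how much time a damped double integrator loses in rest-to-rest motion by following a shortest path around inflated obstacles, as in \cite{cp}. Let $\rho$ be the drag coefficient times the inflation radius. Among disjoint inflated convex polygons, with the best velocity profile, the worst-case ratio to the optimal time is exactly $(1+\rho^{-2})^{1/4}$. Optimizing over the whole homotopy class of the path lowers this by less than $0.06\%$. Optimizing over the whole tangent graph leaves it at least $\rho^{-1/2}$. The loss persists in a Poisson forest of discs of small density $\phi$ under weak drag ($\rho\le\phi^2$). On long trips the ratio is of order $\phi^{-1/2}$ with probability close to one. On trips of polynomial length, even the best trajectory in the homotopy class has expected ratio at least $\phi^{-1/6+o(1)}$.

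\textit{Index Terms}---time-optimal control, path-velocity decomposition, lower bounds, random obstacles.
\end{abstract}

\section{Introduction}
Fast trajectories among obstacles are often planned by choosing a path first and a velocity profile afterwards \cite{kz}. Chipade and Panagou \cite{cp} develop this approach for a double integrator with quadratic drag. They inflate the obstacles, take a shortest path on a $\mathcal C^1$ version of the tangent graph \cite{la}, and give a velocity profile in closed form. They call a travel time near optimal if it is within a factor $1+\varepsilon$ of the optimum, but they do not bound $\varepsilon$. In this article, we find the smallest $\varepsilon$ that any velocity profile can guarantee against the unrestricted optimum.

Approximation guarantees are known for planners that search a grid in state space \cite{dxcr}. Faster planners fix a corridor geometrically and then optimize a trajectory inside it \cite{boxes,callens}. It is well understood that a short route can be slow, but we know of no earlier sharp estimate of the loss. We also examine two natural repairs of \cite{cp}: taking the fastest route on the tangent graph, and taking the fastest trajectory homotopic to the shortest path.

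For random obstacles, Karaman and Frazzoli \cite{kf} use percolation to bound the critical speed of a vehicle with constant forward speed and bounded lateral speed. Choudhury, Scherer and Bagnell \cite{csb} obtain speeds that guarantee collision-free motion from percolation on a lattice of feasible curves, and Lemma~\ref{lem:perc} below uses their method. Compared to these works, we let the speed vary, prove a matching bound over all trajectories, and analyze the shortest path itself.

The results are the following:
\begin{itemize}
\item[1)] the exact worst-case ratio for every $\rho>0$, with lower bounds for both repairs (Theorem~\ref{thm:worst});
\item[2)] the optimal time and the shortest-path time for long trips in a sparse Poisson forest, up to constant factors and uniformly in the drag (Theorem~\ref{thm:forest});
\item[3)] a polynomial lower bound on the expected loss in the homotopy class of the shortest path in that forest, for weak drag and trips of polynomial length (Theorem~\ref{thm:hom}).
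\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:time} estimates the time along a given path. Sections~\ref{sec:worst}--\ref{sec:hom} prove the three theorems. Section~\ref{sec:end} records what remains open.

\section{Modeling and Problem Statement}\label{sec:model}
The agent of \cite{cp} has drag coefficient $C_D$ and input bound $\bar u$. We measure length in units of $1/C_D$ and time in units of $1/\sqrt{\bar uC_D}$. The dynamics become
\begin{equation}\label{eq:dyn}
\dot{\mb r}=\mb v,\qquad \dot{\mb v}=\mb u-v\mb v,\qquad \norm{\mb u}\le1,
\end{equation}
where $v=\norm{\mb v}$. The obstacles are convex polygons or points, inflated by a disc of radius $\rho$. A curve is \emph{free} if it avoids the interiors of the inflated obstacles. A \emph{trajectory} is a free solution of \eqref{eq:dyn} from rest at $\mb r_0$ to rest at $\mb r_f\ne\mb r_0$.

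Along a trajectory $v<1$ and $\norm{\dot{\mb v}}\le2$. With $s$ denoting arc length and $\kappa$ curvature, almost everywhere
\begin{equation}\label{eq:basic}
(\dot v+v^2)^2+\kappa^2v^4\le1,\qquad |d(v^2)/ds|\le4.
\end{equation}

The tangent graph is the union of the free parts of the inflated boundaries and the free tangent segments between obstacles and endpoints. It contains every shortest free path. Such a path is $\mathcal C^1$ and consists of segments and arcs of radius $\rho$. We consider the infimum of the duration over four classes of trajectories:
\begin{itemize}
\item $\tau^*$: all trajectories;
\item $\tsp$: those that follow a shortest path;
\item $\ttg$: those that stay on the tangent graph;
\item $\thom$: those homotopic to a shortest path in the complement of the uninflated obstacles.
\end{itemize}
Both $\ttg$ and $\thom$ lie between $\tau^*$ and $\tsp$. Every feasible output of the method of \cite{cp} takes at least $\tsp$.

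\begin{problem}[Price of the decomposition]
Determine how large $\tsp$, $\ttg$ and $\thom$ can be relative to $\tau^*$.
\end{problem}

\section{Travel Time along a Given Path}\label{sec:time}
Let $h(L)=\int_0^L\sqrt{\coth s}\,ds$. Since $1\le\coth s\le1+1/s$, we have $L\le h(L)\le L+2\sqrt L$.

\begin{lemma}\label{lem:time}
A trajectory of length $L$ and duration $T$ satisfies $T\ge h(L)$ and
\begin{equation}\label{eq:energy}
T\ge\int_0^T\bigl(\norm{\dot{\mb v}}^2+v^4\bigr)\,dt.
\end{equation}
A $\mathcal C^1$, piecewise $\mathcal C^2$ path of length $L$ and curvature at most $\kappa$ can be followed from rest to rest in time $(1+\kappa^2\tanh^2L)^{1/4}h(L)$.
\end{lemma}
\begin{proof}
Integrating $|\dot v+v^2|\le1$ from both ends gives
\[
v(s)^2\le v_0(s)^2:=\min\{1-e^{-2s},\,e^{2(L-s)}-1\}.
\]
This is the straight-line profile of \cite{cp}. Its peak speed is $w=\sqrt{\tanh L}$, and its duration is $\tanh^{-1}w+\tan^{-1}w=h(L)$.

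Next, $\norm{\mb u}^2=\norm{\dot{\mb v}}^2+v^4+2v^2\dot v$. The last term integrates to zero, which gives \eqref{eq:energy}.

Finally, the profile $cv_0$ needs tangential input of size $c^2$ and normal input at most $c^2\kappa\tanh L$. Take $c^{-4}=1+\kappa^2\tanh^2L$.
\end{proof}

Suppose a path of length $L$ has $J$ such pieces, each with length times maximal curvature at most $2\pi$. Stopping after every piece gives a duration of at most
\begin{equation}\label{eq:stop}
3L+6\sqrt{JL}.
\end{equation}

\section{Worst-Case Obstacle Environments}\label{sec:worst}
The main example is a hexagonal packing crossed by a bypass that is slightly too long to be selected. Detours through disc packings were studied by L.~Fejes T\'oth \cite{ft}.

\begin{theorem}\label{thm:worst}
Fix $\rho>0$. Take suprema over finite families of convex polygons with pairwise disjoint inflations, and over free endpoints. Then
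\begin{align}
\sup\tsp/\tau^*&=(1+\rho^{-2})^{1/4},\label{eq:w1}\\
\sup\thom/\tau^*&\ge(1+\beta\rho^{-2})^{1/4},\label{eq:w2}\\
\sup\ttg/\tau^*&\ge\rho^{-1/2},\label{eq:w3}
\end{align}
where $\beta=486/(5\pi^4)$, so that $\beta^{1/4}>0.9994$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:time} with $\kappa=1/\rho$ gives the upper bound in \eqref{eq:w1}. For the lower bounds we first allow touching discs.

\underline{Construction}: Pack discs of radius $\rho$ with centers
\[
\rho\bigl(2i+j+\tfrac12,\ \sqrt3(j+\tfrac12)\bigr),\qquad i,j\in\mathbb Z.
\]
Each gap of the packing has three contact points. Any two of them are at distance $\rho$, and the shortest free path between them is an arc of length $\pi\rho/3$. All points $(i\rho,0)$ are contact points. Take $\mb r_0=(0,0)$ and $\mb r_f=(D,0)$, with $D$ a large multiple of $\rho$. They are joined by a free path of length $\pi D/3$.

Fix $b\in(\pi/3,2)$, and join $\mb r_0$ to $\mb r_f$ by two segments $S_1,S_2$ of length $bD/2$. Keep only the discs within $10D$ of $\mb r_0$ that miss both segments. Then
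\begin{equation}\label{eq:bypass}
\tau^*\le2h(bD/2)=bD+O(\sqrt D).
\end{equation}
In this proof, constants may depend on $b$ and $\rho$.

\underline{Shortest paths}: Let $\Gamma$ be a shortest path. Take its last point within $4\rho$ of $S_1$ and, from there on, its first point within $4\rho$ of $S_2$. Let their abscissas be $x_1$ and $x_2$. Between them $\Gamma$ stays in intact gaps. It passes contact points $\mb c_0,\dots,\mb c_m$ joined by arcs, where $m\rho\ge x_2-x_1-O(1)$. The two outer parts of $\Gamma$ have total length at least $b(x_1+D-x_2)-O(1)$. Therefore
\[
\pi D/3\ge b(D-m\rho)+\pi m\rho/3-O(1),
\]
and so $m\rho\ge D-O(1)$.

Every trajectory homotopic to $\Gamma$ visits $\mb c_0,\dots,\mb c_m$ in order. To see this, take the open segment through $\mb c_i$ that joins the two adjacent centers. These segments are disjoint, and $\Gamma$ crosses each once. In the universal cover of the punctured plane, the lifts that $\Gamma$ crosses therefore separate its endpoints in order. The only free point of the $i$th segment is $\mb c_i$.

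\underline{Duration}: Suppose a trajectory takes time $T_i$ from $\mb c_{i-1}$ to $\mb c_i$. Let $\mb n,\mb n'$ be the outer unit normals of their common circle at these points. Then $\mb n\cdot\mb n'=\frac12$ and $\mb c_i-\mb c_{i-1}=\rho(\mb n'-\mb n)$. Let $\mb p(t)$ interpolate linearly from $\mb n$ to $\mb n'$. The velocity is tangent to the circle at both ends, so integration by parts gives $\int\mb p\cdot\dot{\mb v}=-\rho/T_i$. Also $\int\norm{\mb p}^2=5T_i/6$. The Cauchy--Schwarz and H\"older inequalities give
\[
\int\norm{\dot{\mb v}}^2\ge\frac{6\rho^2}{5T_i^3},\qquad
\int v^4\ge\frac{(\pi\rho/3)^4}{T_i^3}.
\]
Insert these in \eqref{eq:energy} and use $\sum T_i^{-3}\ge m^4/T^3$. The result is
\[
T\ge(\pi m\rho/3)(1+\beta\rho^{-2})^{1/4}.
\]
On $\Gamma$ itself $\norm{\dot{\mb v}}\ge v^2/\rho$ along the arcs, so there $\beta$ can be replaced by $1$. Divide by \eqref{eq:bypass}, let $D\to\infty$, and then let $b\to\pi/3$.

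\underline{Disjoint polygons}: For fixed $b,D$, scale the centers and endpoints by $1+\zeta$. Replace each center by a triangle that contains it and has diameter below $\zeta\rho$. The inflated triangles are disjoint, and scaled copies of free curves are free. As $\zeta\to0$, nearly minimizing trajectories and their shortest paths have convergent subsequences, by Arzel\`a--Ascoli. The limits are a trajectory and a shortest path of the packing. Following the path and being homotopic to it both pass to the limit. So the bounds above hold up to $o(1)$, which proves \eqref{eq:w1} and \eqref{eq:w2}.

\underline{The tangent graph}: Take one regular polygon with circumradius $R$ and an even number of sides of small length $a$. Put the endpoints at distance $R+\rho$ from its center, beyond opposite vertices. The tangent graph is the inflated boundary. By \eqref{eq:basic}, $v^2\le\rho$ on each arc, so $v^2\le\rho+4a$ throughout. Hence $\ttg\ge\pi R/\sqrt{\rho+4a}$. The circle of radius $R+\rho$ is free, so $\tau^*\le(1+R^{-2})^{1/4}h(\pi(R+\rho))$. Let $a\to0$ and then $R\to\infty$.
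\end{proof}

For example, $C_D=0.02\,\mathrm m^{-1}$ and an inflation radius of $0.5\,\mathrm m$ give $\rho=0.01$. All three suprema then lie between $9.99$ and $10.01$.

\section{Shortest Paths and Time-Optimal Trajectories in a Random Forest}\label{sec:forest}
From now on the obstacles are the points of a Poisson process $\Pi$ of intensity $\lambda$, called \emph{centers}. Their discs may overlap. Let $\mb r_0=(0,0)$, $\mb r_f=(D,0)$, and
\[
\phi=\lambda\rho^2,\qquad \ell=1/(\lambda\rho)=\rho/\phi.
\]
Here $\phi$ measures the density, and $\ell$ is twice the mean free path. The notation $o(\cdot)$ refers to $\phi\to0$.

\begin{theorem}\label{thm:forest}
For each $\varepsilon\in(0,1)$ there are $C,\phi_0>0$ with the following property. Let $\rho>0$, $\phi\le\phi_0$ and $D\ge\ell/\phi$. With probability at least $1-\varepsilon$, both
\[
\frac{\tsp}{D(1+\sqrt{1/\ell})}\quad\text{and}\quad
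\frac{\tau^*}{D(1+\sqrt{\phi/\ell})}
\]
lie in $[1/C,C]$, and $\ttg\ge D/(C\sqrt{\ell\ln(1/\phi)})$.
\end{theorem}

If $\rho\le\phi^2$, then $\phi/\ell\ge1$, so $\tsp/\tau^*$ is of order $\phi^{-1/2}$. Searching the tangent graph then recovers at most a factor of order $\sqrt{\ln(1/\phi)}$.

All four times are at least $D$, so the theorem follows from the next three lemmas. In them $\phi$ is small, and constants may depend on $\varepsilon$.

\begin{lemma}[A gentle path]\label{lem:perc}
There is $K\ge1$ such that, with probability at least $1-\varepsilon/2$, the endpoints are joined by a free $\mathcal C^1$ graph with slope at most $K\phi$ and curvature at most $K^2\phi/\ell$. On this event $\tau^*=O(D+D\sqrt{\phi/\ell})$.
\end{lemma}
\begin{proof}
For a small constant $c$, choose an integer $m$ with $a=D/(2m)\in[c\ell,2c\ell]$. Form a diamond of vertices $(ia,j\rho)$ with $i+j$ even and $|j|\le\min(i,2m-i)$. Direct an edge from $(i,j)$ to $(i+1,j\pm1)$, drawn as half a cosine wave. All directed paths obey the stated bounds with $K=O(1/c)$. An edge is blocked with probability at most $3\lambda\rho(a+2\rho)\le7c$. Its $\rho$-neighborhood meets those of boundedly many other edges.

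We use the contour argument for oriented percolation \cite{durrett}. Suppose $\mb r_f$ is outside the set $U$ reachable from $\mb r_0$ along unblocked edges. Consider the edges between $U$ and the component of $\mb r_f$ in its complement. They are crossed by a self-avoiding dual path from the lower to the upper side of the diamond. Each upward step crosses an edge directed out of $U$, which is blocked.

If the dual path has $N$ steps, at least $N/2$ go upward, and it starts within $N$ columns of an endpoint. So the failure probability is at most $\sum_{N\ge1}4N\,4^N(7c)^{c'N}$ for an absolute $c'>0$. This is below $\varepsilon/2$ for small $c$. The time bound is \eqref{eq:stop} with $J=O(D\phi/\ell)$.
\end{proof}

\begin{lemma}[No gentler path]\label{lem:nogentle}
With probability $1-o(1)$, $\tau^*=\Omega(D\sqrt{\phi/\ell})$ and $\ttg=\Omega(D/\sqrt{\ell\ln(1/\phi)})$.
\end{lemma}
\begin{proof}
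Set $a=20\ell$, $n=\lceil\ln(1/\phi)\rceil$, $b=na$ and $\kappa_0=\rho/(10a^2)$. Tile the plane by squares of side $b$. Consider a curve of length $b$ and curvature at most $\kappa_0$ that starts in a given square. Round its points at arc lengths $0,a,\dots,na$ to $(\rho/10)\mathbb Z^2$. The second differences of the rounded points have norm at most $\rho/2$, and so take at most $121$ values. Hence $O((b/\rho)^4\,121^n)$ polygonal lines can arise.

Each such line lies within $\rho/4$ of its curve. Since $\kappa_0b=o(1)$, its ends are at least $b/2$ apart, so its $\rho/2$-neighborhood has area at least $\rho b/2$. Call the square \emph{bad} if one of these neighborhoods contains no center, and \emph{good} otherwise. A square is bad with probability
\[
O(n^4e^{4n}121^ne^{-10n})=o(1),
\]
and this depends only on the centers within $2b$ of it. No free curve of the above kind starts in a good square.

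There are $e^{O(N)}$ connected sets of $N$ squares that contain the square of $\mb r_0$. Each is at least half bad with probability at most $2^No(1)^{N/72}$. So, with probability $1-o(1)$, every trajectory meets at least $D/(2b)$ good squares. Selecting well separated ones, we obtain $\Omega(D/b)$ disjoint subarcs of length $b$ that start in good squares.

By \eqref{eq:basic}, each subarc has a point with $v^2\le1/\kappa_0$. Thus $v^2\le1/\kappa_0+4b=O(\ell/\phi)$ on all of it. On the tangent graph, a subarc with $v^2>\rho$ throughout would be straight. So there we get $v^2\le\rho+4b$.
\end{proof}

\begin{lemma}[Bends of a shortest path]\label{lem:bends}
On the event of Lemma~\ref{lem:perc}, apart from probability $o(1)$, we have $\tsp=\Omega(D/\sqrt\ell)$ and $\tsp=O(D+D/\sqrt\ell)$.
\end{lemma}
\begin{proof}
A shortest path has length $L\le D\sqrt{1+K^2\phi^2}$. Parameterize it at constant speed as $(t,0)+\bm\xi(t)$, $t\in[0,D]$. Then $\int\norm{\bm\xi'}^2=L^2/D-D$, so $\int\norm{\bm\xi'}\le K\phi D$.

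For a large constant $M$, cut $[0,D]$ into $n$ intervals of length $a\in[M\ell,2M\ell]$. Let $\mb z_i$ be $\bm\xi(ia)$ rounded to $(\rho/4)\mathbb Z^2$, and put
\[
w_i=\Bigl\lceil\rho^{-1}\int_{ia}^{(i+1)a}\norm{\bm\xi'}\Bigr\rceil,
\quad\text{so that}\quad \sum w_i\le3KMn.
\]
The $w_i$ and the vectors $4(\mb z_{i+1}-\mb z_i)/\rho$ form a \emph{code} in $\mathbb Z^{3n}$ whose entries have absolute sum at most $23KMn$. There are at most $(C_0KM)^{3n}$ codes, with $C_0$ absolute.

Suppose at least half of the $n$ pieces of the path are straight. The others have total length at most $0.6D$. So the straight pieces, with rounded ends, project onto a subset of the $x$-axis of measure at least $D/3$. Their $\rho/2$-neighborhood contains no center and has area at least $\rho D/3$. This set is determined by the code and the choice of pieces. The event therefore has probability at most $2^n(C_0KM)^{3n}e^{-Mn/3}$, which is below $2^{-n}$ for large $M$. On a piece that is not straight, \eqref{eq:basic} gives $v^2\le\rho+8a$. This proves the lower bound.

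A center whose disc touches piece $i$ lies within $(w_i+2)\rho$ of a horizontal segment of length $a$ determined by the code. Since $w_i\rho=O(a)$, these neighborhoods have total area $O(n\ell\rho)=O(n/\lambda)$. A Poisson variable of mean $\mu$ exceeds $t$ with probability at most $e^{2\mu-t}$. A union bound over codes shows that, with probability at least $1-2^{-n}$, the path touches $O(n)$ discs.

Extend each segment of the path by radii to the centers of the discs at its ends. Each radius lies in its own disc and its own Voronoi cell. We obtain a planar multigraph with at most four edges per pair of centers. Hence the path has $O(n)$ segments and arcs, and \eqref{eq:stop} gives the upper bound.
\end{proof}

\section{Trajectories in the Homotopy Class of the Shortest Path}\label{sec:hom}
Smoothing removes the sharp arcs, but it keeps the side on which each obstacle is passed. We show that a shortest path occasionally takes a narrow oblique passage between two discs. The passage costs almost no length, yet it forces every homotopic trajectory to slow down.

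\begin{theorem}\label{thm:hom}
There is an absolute constant $A$ with the following property. Fix $k\ge1$, and let $\phi$ be sufficiently small in terms of $k$. Suppose $\rho\le\phi^2$ and $\ell/\phi\le D\le\ell/\phi^k$. With probability at least $\ln^{-A}(1/\phi)$, the time $\tau^*$ is finite and
\[
\thom/\tau^*\ge\phi^{-1/6}\ln^{-A}(1/\phi).
\]
In particular, $\mathbb E[\thom/\tau^*\mid\tau^*<\infty]\ge\phi^{-1/6+o(1)}$.
\end{theorem}

The proof modifies the environment near a geodesic, an idea that van den Berg and Kesten \cite{vdbk} used in first-passage percolation. Powers of the logarithm are not optimized. Put
\begin{gather*}
H=\ln^2(1/\phi),\qquad \ell_1=\ell/H^{20},\\
Q=[-\ell_1,\ell_1]\times[-H^5\rho,H^5\rho].
\end{gather*}
Give the centers independent uniform colors in $\{0,\dots,4\}$. Call a center $\mb c$ \emph{crowded} if $\mb c+2Q$ contains another center. Let $\mathcal R$ be the event that the following hold within distance $10D$ of $\mb r_0$:
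\begin{itemize}
\item[R1)] every $(\ell/H)\times20H\rho$ rectangle contains at most $H$ centers;
\item[R2)] every open rectangle with sides at least $\rho$ and area at least $H\ell\rho$ contains a center of color $0$;
\item[R3)] every axis-parallel $H^4\ell\times H^9\rho$ rectangle contains at most $2H^2$ crowded centers;
\item[R4)] no center is within $H^3\rho$ of $\mb r_0$ or $\mb r_f$.
\end{itemize}

\begin{lemma}\label{lem:reg}
The event $\mathcal R$ fails with probability $O(H^6\phi)$.
\end{lemma}
\begin{proof}
This is clear for R4. For R1--R3 it suffices to test $\phi^{-O(k)}$ fixed rectangles, with sides changed by a factor at most two. Poisson tails bound each failure in R1 and R2 by $e^{-\Omega(H)}$.

For R3, consider the pairs of centers that crowd each other and have a member in the rectangle. Their expected number is $O(H^{13}H^{-15})<1$. So $H$ disjoint pairs occur with probability $e^{-\Omega(H)}$. The same bound applies to the event that some nearby translate of $2Q$ holds more than $H$ centers. If neither happens, a maximal family of disjoint pairs shows that at most $2H^2$ centers are crowded.
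\end{proof}

A \emph{variant} of $\Pi$ is obtained by deleting some centers and moving others vertically by at most $\rho$, without touching those of color $0$. In particular, $\Pi$ is a variant of itself. A center $\mb c$ is a \emph{pivot} of a path if $\mb c+Q$ contains no other center and the path turns by at least $\phi/H^8$ along its circle. A center $(x,y)$ is \emph{near} the graph of $g$ if $|y-g(x)|\le3H^4\rho$.

\begin{lemma}[Shape of shortest paths]\label{lem:shape}
On $\mathcal R$ we have $\tau^*=O(H^3D\sqrt{\phi/\ell})$. Moreover, every shortest path of every variant is the graph of a $\mathcal C^1$ function $g$ with $|g'|\le1$ and
\begin{equation}\label{eq:cone}
|g(x)-g(x')|\le H^4\phi\,(|x-x'|+\ell).
\end{equation}
Over any subinterval of $[0,D]$ of length $X\ge H^4\ell$, it has $O(H^5X/\ell)$ near centers and $\Omega(X/(H\ell))$ pivots.
\end{lemma}
\begin{proof}
\underline{Guide curves}: Cut a strip of width $20H\rho$, in any direction, into blocks of length $\ell/H$. By R1, any two consecutive blocks share a center-free lane of width $4\rho$. Each block also has a center-free cross-section of length $\ell/(2H^2)$. Follow the midlines of the lanes, and change lanes by half cosine waves in the middle halves of the cross-sections.

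This \emph{guide} keeps distance $2\rho$ from $\Pi$, so it is free in every variant. Its slope relative to the strip is at most $\eta=O(H^3\phi)$, and its curvature is $O(H^5\phi/\ell)$. By R4, the guide along the $x$-axis can be joined to both endpoints. Now \eqref{eq:stop} gives the bound on $\tau^*$. Also, every shortest path $\Gamma$ has length at most $2D$.

\underline{Flatness}: Consider a subarc of $\Gamma$ with ends $\mb p,\mb q$ and diameter $\Delta$. Let $t$ be its greatest distance from the segment $\mb p\mb q$. If $t>20H\rho$, separate a farthest point from the segment by a strip that touches the segment and is at distance $t-20H\rho$ from the point. The subarc meets the guide of this strip before and after that point, at two places a distance $w\le\Delta$ apart along the strip. Minimality gives
\[
w^2+4(t-20H\rho)^2\le w^2(1+\eta^2).
\]
Since $\Delta\le\norm{\mb p-\mb q}+2t$, in all cases
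\[
t=O(H^3\phi)(\norm{\mb p-\mb q}+\ell).
\]

Starting from the chord $\mb r_0\mb r_f$, repeatedly split each subarc at a point with the middle abscissa. Stop when the horizontal extents lie in $[\ell,2\ell]$. There are $o(H)$ rounds, and each changes the chord slopes by $O(H^3\phi)$. So $\Gamma$ lies within $O(H^3\rho)$ of a graph of slope $o(H^4\phi)$. This proves \eqref{eq:cone} for the coordinates of any two points of $\Gamma$. By R1, a band of height $O(H^4\rho)$ about $\Gamma$ holds $O(H^5)$ centers per length $\ell$.

\underline{Graph property}: Fix $\mb z\in\Gamma$. On each side of $\mb z$, at horizontal distance between $\ell$ and $2\ell$, the band has a center-free cross-section of length $\ell/H^6$. We can leave $\Gamma$ in the first, follow a horizontal guide, and return in the second, with slopes $O(H^{10}\phi)$. If $\mb z$ is within $3\ell$ of an endpoint, we use that endpoint, R4 and the guide along the $x$-axis instead.

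The length of this competitor exceeds its horizontal extent by $O(H^{20}\phi^2\ell+\rho/H)=o(\rho)$. The same holds for the subarc of $\Gamma$ that it replaces. As $\Gamma$ has curvature at most $1/\rho$, a heading at $\mb z$ at least $\pi/4$ from the positive $x$-direction would give an excess $\Omega(\rho)$. So $\Gamma$ is a graph with $|g'|\le1$.

\underline{Pivots}: Over an interval of length $H\ell$, the total turning is at least $\phi/(8H)$. Otherwise $\Gamma$ stays within $\rho/4$ of its chord, and a rectangle of width $\rho$ about the chord violates R2. Only $O(H^6)$ discs are touched there, so one of them accounts for turning at least $\phi/H^8$. An interval of length $H^4\ell$ thus has $\Omega(H^3)$ such discs. By R3 and \eqref{eq:cone}, all but $O(H^2)$ of their centers are pivots.
\end{proof}

Divide $[0,D]\times\mathbb R$ into slabs of equal width $W\in[\ell\phi^{-2/3},2\ell\phi^{-2/3}]$, and discard the first and last. Put $\sigma=\phi^{7/9}/4$. Call a slab \emph{steep} if $\mathcal R$ holds and every shortest path of $\Pi$ has $|g'|>\sigma$ somewhere in the middle half of the slab.

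\begin{lemma}[Oblique passages occur]\label{lem:gate}
Each slab is steep with probability $\Omega(H^{-77})$.
\end{lemma}
\begin{proof}
Set
\[
d_x=\frac{\ell\phi^{4/9}}{H^{38}},\qquad
d_y=\frac{\rho\phi^{2/9}}{H^{38}},\qquad
\delta=\frac{\rho}{H^{29}}.
\]
Then $\rho\ll d_x\ll\ell_1$ and $d_y\ll\delta$. Also $d_y/d_x=4\sigma$ and $d_y^2/d_x=\rho\phi H^{-38}$.

\underline{A coupled forest}: Let
\[
\mb t_0=\mb 0,\quad \mb t_1=(0,-\delta),\quad
\mb t_2=(2d_x,\,2\rho-\delta-2d_y).
\]
Let $\mb t_3,\mb t_4$ be the reflections of $\mb t_1,\mb t_2$ in the $x$-axis. Take the cells of a $d_x\times d_y$ grid that meet the part of the middle third of the slab with $|y|\le2D$. The \emph{group} of a cell $E$ consists of the centers of color $i$ in $E+\mb t_i$, for $i=0,\dots,4$. Different groups are disjoint and independent.

A group is a \emph{single} if it consists of one center, of color $0$. It is a \emph{gate} if it consists of two centers, of colors $1,2$ or of colors $3,4$. Form a variant $\Pi'$ by turning every gate into a single: delete its center of even color, move its center of odd color $i$ by $-\mb t_i$, and recolor that center $0$.

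Let $\mu=\lambda d_xd_y/5$, so that $\mu W/\ell=\Theta(H^{-76})$. A group is a single with probability $\mu e^{-5\mu}$, and a gate of a given type with probability $\mu^2e^{-5\mu}$. This has two consequences.
\begin{itemize}
\item Given the colored set $\Pi'$, its singles independently came from a gate of each type with probability $p=\mu/(1+2\mu)$.
\item The law of $\Pi'$ has a density relative to that of $\Pi$. It equals $(1+2\mu)^{\#\text{singles}}$ if there are no gates, and zero otherwise.
\end{itemize}

Choose a shortest path $\Gamma'$ of $\Pi'$ using only the positions of the centers. With probability $1-o(1)$ it has the properties listed in Lemma~\ref{lem:shape}. Condition on positions for which it does. A pivot shares a group with no other center, whatever the colors. By the density formula, a pivot in the middle third is therefore a single with probability at least $1/5$.

Consider the event that exactly one center near $\Gamma'$ came from a gate, that this center is a pivot, and that the type matches. The matching type is $1,2$ if $\Gamma'$ passes above the pivot, and $3,4$ otherwise. Summing over pivots, this event has probability at least
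\[
\Omega\Bigl(\frac{W}{H\ell}\Bigr)\frac p5
\Bigl(1-O\Bigl(\frac{pH^5W}{\ell}\Bigr)\Bigr)=\Omega(H^{-77}).
\]
By Lemma~\ref{lem:reg}, the same bound holds for its intersection with $\mathcal R$. We show that the slab is then steep.

\underline{The gate is a shortcut}: Put the pivot at the origin, and suppose by symmetry that $\Gamma'$ passes above it. In $\Pi$ the pivot is replaced by $(0,-\delta)$ and a center $(b_x,b_y)$ with
\begin{equation}\label{eq:gate}
d_x\le b_x\le3d_x,\qquad d_y\le2\rho-\delta-b_y\le3d_y.
\end{equation}
Let $\mb p_\pm$ be the points of $\Gamma'$ at $x=\pm\ell_1/2$. Between them $\Gamma'$ is a segment, an arc and a segment. By \eqref{eq:cone}, its slopes there are $O(H^{24}\phi)$. Hence the two tangent lines, and $\Gamma'$ itself, cross $x=0$ at heights in $[\rho,\rho+\delta]$. Let $y_0$ be the height of $\Gamma'$, and put
\[
F(y)=\norm{\mb p_--(0,y)}+\norm{\mb p_+-(0,y)}.
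\]
For $y\in[\rho-\delta,y_0]$, the directions of these two chords differ from those of the two segments by $O(\delta/\ell_1)=O(\phi/H^9)$. The turning at the pivot then gives $F'(y)\ge\phi/(2H^8)$. So this part of $\Gamma'$ has length at least
\[
F(y_0)\ge F(\rho-\delta)+\tfrac12\rho\phi H^{-37}.
\]

Replace it by the polygonal line from $\mb p_-$ to $\mb p_+$ through
\[
(-\rho,\rho-\delta),\ (\rho,\rho-\delta),\ (b_x-\rho,b_y-\rho),\ (b_x+\rho,b_y-\rho).
\]
This line avoids the two discs of the gate. It avoids all other discs of $\Pi$ because $Q$ contains no other center of $\Pi'$. The rest of $\Gamma'$ is free in $\Pi$ because no other near center came from a gate.

To bound the new length, compare each segment with its horizontal extent. The descent between the discs has excess $O(d_y^2/d_x)$. The outer segments have slope $O(\sigma)$, and their inner ends are within $O(d_x)$ horizontally and $O(d_y)$ vertically of $(0,\rho-\delta)$. Their excess thus differs from that of the chords by $O(\sigma^2d_x+\sigma d_y)=O(d_y^2/d_x)$. The new length is $F(\rho-\delta)+O(\rho\phi H^{-38})$, which is a strict improvement.

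\underline{A steep point}: It follows that no shortest path of $\Pi$ is free in $\Pi'$. Its graph $g$ must enter the disc of some moved center, possibly a different one from the pivot. Put that center at the origin, and use \eqref{eq:gate} for its gate, reflecting if necessary.

Suppose $|g'|\le\sigma$ on $[-\rho,3d_x]$. Then $|g|<\rho+d_y$ there. The first disc of the gate forces $g(0)\ge\rho-\delta$, and the second forces $g(b_x)\le\rho-\delta-d_y$. This needs a slope of size $d_y/(3d_x)>\sigma$, a contradiction.
\end{proof}

\begin{lemma}[Steep slabs are slow]\label{lem:slow}
If $N$ slabs are steep, then $\thom\ge N\sqrt W/H$.
\end{lemma}
\begin{proof}
We may assume $\mathcal R$. Take a trajectory homotopic to a shortest path with graph $g$. Almost surely the slab boundaries contain no center. Lift both curves to the universal cover of $\mathbb R^2\setminus\Pi$. The lifted boundary lines crossed by the graph separate its endpoints in order. The first visits of the trajectory to these lines assign disjoint time intervals to the slabs.

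Suppose the interval of a steep slab is shorter than $\sqrt W/H$. The horizontal velocity $v_x$ has mean above $H\sqrt W$ on it, and varies by at most $2\sqrt W/H$. So $v_x\ge H\sqrt W/2$, and this part of the trajectory is the graph of a function $f$ over the slab. Its heading $\vartheta$ satisfies
\begin{equation}\label{eq:heading}
|d\vartheta/dx|\le2/v_x^2\le8/(H^2W).
\end{equation}
The two graphs and the vertical segments joining their ends form a null-homotopic loop. Hence no center lies between the graphs.

By symmetry, suppose $g'>\sigma$ at a point in the middle half. Let $(x_1,x_2)$ be the maximal interval about it on which $g'>\sigma$. By \eqref{eq:cone}, its length is below $\ell$. The slope increases just after $x_1$, so at $x_1$ the graph of $g$ touches a disc from below. Likewise it touches a disc from above at $x_2$. The graph of $f$ passes these discs on the same sides. Thus $f(x_1)\le g(x_1)$ and $f(x_2)\ge g(x_2)$, and $f'>\sigma$ at some intermediate point.

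By \eqref{eq:heading}, $f'\ge\sigma/3$ on an interval of length
\[
w=\sigma H^2W/16=\Theta(H^2\ell\phi^{1/9}).
\]
On this interval $g$ varies by at most $2H^4\rho=o(w\sigma)$. If $f\ge g$ at its midpoint, a $(w/4)\times(w\sigma/20)$ rectangle fits between the graphs over the last quarter. Otherwise one fits over the first quarter. Its sides exceed $\rho$ and its area is $\Theta(H^4\ell\rho)$. By R2 it contains a center, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
The fraction of steep slabs lies in $[0,1]$, and by Lemma~\ref{lem:gate} its mean is $\Omega(H^{-77})$. It is therefore $\Omega(H^{-77})$ with probability $\Omega(H^{-77})$. On this event $\mathcal R$ holds, and Lemma~\ref{lem:slow} gives
\[
\thom=\Omega\bigl(H^{-78}D\phi^{1/3}/\sqrt\ell\bigr).
\]
Dividing by the bound on $\tau^*$ in Lemma~\ref{lem:shape} gives $\thom/\tau^*=\Omega(H^{-81}\phi^{-1/6})$.
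\end{proof}

\section{Conclusion}\label{sec:end}
For rest-to-rest motion among disjoint inflated convex polygons, the best factor that a velocity profile on the shortest path can guarantee is $(1+\rho^{-2})^{1/4}$. It is close to one only when the inflation radius is large compared with $1/C_D$. For small $\rho$, neither searching the tangent graph nor optimizing within the homotopy class changes it appreciably.

Under weak drag, all three methods also lose a power of the density in sparse random forests. For the homotopy class, this is proved only for trips of polynomial length and with inverse-polylogarithmic probability. We have not shown that it holds with high probability, or that the exponent $1/6$ is sharp.

\end{document}
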